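# The gap between controllability and observability of linear multi-agent systems over undirected matrix-weighted signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controllable dimension $r_c$ and the observable dimension $r_o$ of an undirected matrix-weighted signed network are compared. The network has $n$ identical agents of order $d$ with coefficient matrices $A,B,K,C$, and its single leader is also its output point. It is assumed that $(A,BK)$ is controllable and $C\ne0$. Firstly, two classes of agents are identified for which $|r_c-r_o|\le d-1$ on every network. Secondly, for every other agent and every $n\ge5$, a network with positive definite weights is constructed on which $r_o\le3d$ and $r_c\ge(n-4)d$. The two dimensions can be exchanged when $\operatorname{rank}BK\ge2$. Finally, for invertible $C$, controllability is shown to imply observability on all networks exactly when the agent is reciprocal or is Hamiltonian up to uniform damping. For invertible $C$, the converse implication holds exactly for these agents and for those with $\operatorname{rank}BK=1$.

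## 1. Introduction

A leader in a multi-agent system can be used both to steer the other agents and to estimate their states. The controllability of such systems was formulated by Tanner [1], and graph partitions have become a standard way to bound the controllable subspace [2,3]. For matrix-weighted networks, partition bounds were obtained by Pan et al. [4], and observability from relative measurements was studied by Tuna [5].

Zhao, Ji, Liu and Lin [6] considered signed matrix weights together with general linear agents. They gave parallel necessary conditions for controllability and observability in terms of equitable partitions (EPs). They also noted that their controllability condition is independent of the agent dynamics when the input matrix is invertible, a case which they call complete control input. Partition bounds have since been extended to asymmetric weights [7] and to faulty interactions [8]. These results bound the two dimensions separately. They leave open whether a leader that controls an undirected network can also observe it.

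There are reasons to expect that it can. The Laplacian is symmetric, and the same partitions obstruct both properties. Moreover, the two properties are classically equivalent for reciprocal and for Hamiltonian systems [9,10], two classes which also arise in pole assignment by symmetric feedback [11].

This paper determines how far the parallel in [6] extends. Throughout, there is one leader, $(A,BK)$ is controllable and $C\neq0$. The contributions are as follows.

(1) The two dimensions are equal for reciprocal and Hamiltonian agents with $\operatorname{im}BKC=\operatorname{im}C$, by the classical argument. They differ by at most $d-1$ when $\operatorname{rank}[BK\ \ C]=1$.

(2) For every other agent and every $n\ge 5$, there is a network with $r_o\le3d$ and $r_c\ge(n-4)d$. Thus the worst-case gap is either smaller than $d$ or at least $(n-7)d$, out of $nd$ states. This is the main result. To our knowledge, no converse of this kind to the classical equivalence was known for networks.

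(3) Under complete control input, the agents for which either property implies the other are characterized. For $BK=C=I$ and any nonsymmetric $A$, transposing $A$ can reduce the controllable dimension of a fixed network from $nd$ to at most $2d+1$.

Sections 2 and 3 contain the preliminaries and the model. Section 4 treats the two exceptional classes. Section 5 develops the construction, and Section 6 proves the main result. Examples and conclusions follow in Sections 7 and 8.

## 2. Notations and Preliminaries

The smallest $F$-invariant subspace containing $\operatorname{im}G$ is denoted by $\langle F\mid G\rangle$. The first standard basis vector is $e_1$, and $\succ,\succeq$ refer to the semidefinite order. A left eigenpair $(\lambda,v)$ of $F$ satisfies $v^TF=\lambda v^T$ with $v\ne0$, and may be complex. A property holds for *generic* values of a parameter if it holds outside a proper algebraic subset. Finitely many generic properties can be met simultaneously in any nonempty open set.

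Two elementary facts are used.

**(F1)** Let $W$ range over the symmetric $d\times d$ matrices, real or complex. The map $W\mapsto Wy$ is onto if $y\ne0$. The map $W\mapsto(Wy_1,Wy_2)$ has rank $2d-1$ if $y_1,y_2$ are independent. For real $y,r$ with $y^Tr>0$, the equation $Wy=r$ has the positive definite solution $rr^T/(y^Tr)+I-yy^T/(y^Ty)$.

**(F2)** Consider an algebraic family of affine conditions on $W$, each of codimension at least $m$. If the family is parametrized by a set of dimension less than $m$, then a generic $W$ satisfies none of the conditions. Dimensions are counted over $\mathbb C$. The conclusion also holds for real $W$, since the real symmetric matrices are Zariski dense.

The following standard fact comes from the Popov–Belevitch–Hautus (PBH) test [12].

**Lemma 1.** *Let $\dot x=Fx+Gu$ drive a controllable system $\dot x'=F'x'+b\,c^Tx$ of order $d$, and put $g(s)=c^T(sI-F)^{-1}G$. Suppose that no eigenvalue of $F'$ is an eigenvalue of $F$ or a zero of $g$. Then the series connection has controllable dimension $\dim\langle F\mid G\rangle+d$. The transposed statement holds for observability.*

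**Proof.** Restricting to $\langle F\mid G\rangle$, assume that $(F,G)$ is controllable. Let $(w,v)$ be a left eigenvector of the connection with eigenvalue $\lambda$. If $v=0$, then $w^TG\ne0$. Otherwise $\lambda$ is an eigenvalue of $F'$, and $w^TG=(v^Tb)g(\lambda)\ne0$. ∎

## 3. Matrix-Weighted Signed Networks with One Leader

A *network* on $n$ nodes has symmetric $d\times d$ weights $\mathcal A_{ij}=\mathcal A_{ji}$, each positive or negative semidefinite. Let $|\mathcal A_{ij}|$ be the positive semidefinite one of $\pm\mathcal A_{ij}$. The Laplacian $L$ has blocks $L_{ij}=-\mathcal A_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}|\mathcal A_{ij}|$.

Write $H=BK$ and $h=\operatorname{rank}H$. With node 1 as the leader and the output point, the model of [6] is
$$\dot x=\tilde Lx+(e_1\otimes C)u,\qquad y=C^Tx_1,\qquad \tilde L=I_n\otimes A-(I_n\otimes H)L.\tag{1}$$
For any matrix $D$ with $d$ rows, put
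$$r_c(D)=\dim\langle\tilde L\mid e_1\otimes D\rangle,\qquad r_o(D)=\dim\langle\tilde L^T\mid e_1\otimes D\rangle .$$
The controllable and observable dimensions of (1) are $r_c=r_c(C)$ and $r_o=r_o(C)$.

**Standing assumption.** The pair $(A,H)$ is controllable and $C\ne0$.

If this assumption fails, no network with a follower is controllable.

**Definition 1.** The pair $(A,H)$ is *reciprocal* if
$$H^T=H,\qquad AH=HA^T.$$
It is *Hamiltonian* (up to uniform damping) if, for some real $\kappa$,
$$H^T=-H,\qquad AH+HA^T=\kappa H.$$
In either case it is called *self-dual*.

**Remark 1.** For a self-dual pair, $\operatorname{im}H$ is $A$-invariant, so $H$ is invertible. Every pair with $d=1$ is reciprocal. Every pair with $d=2$ and $H$ skew-symmetric is Hamiltonian, with $\kappa=\operatorname{tr}A$.

## 4. Agents with a Bounded Gap

**Theorem 1.** *If $(A,H)$ is self-dual, then $r_o(D)=r_c(HD)$ for every $D$ and every network. In particular, $r_c=r_o$ if also $\operatorname{im}HC=\operatorname{im}C$.*

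**Proof.** Put $\mathbf H=I_n\otimes H$. Since $L=L^T$, we have $\tilde L\mathbf H=\mathbf H\tilde L^T$ in the reciprocal case and $\tilde L\mathbf H=\mathbf H(\kappa I-\tilde L^T)$ in the Hamiltonian case. In both cases the invertible matrix $\mathbf H$ maps $\langle\tilde L^T\mid e_1\otimes D\rangle$ onto $\langle\tilde L\mid e_1\otimes HD\rangle$. ∎

**Theorem 2.** *Let $h=1$ and $\operatorname{im}H\subseteq\operatorname{im}C$. Then $r_o\le r_c$ on every network. If $\operatorname{im}H=\operatorname{im}C$, then also $r_c\le r_o+d-1$.*

**Proof.** Write $H=b\beta^T$, $\chi(s)=\det(sI-A)$ and $\nu(s)=\operatorname{adj}(sI-A)b$. Since $(A,b)$ is controllable, the entries of $\nu$ form a basis of the polynomials of degree less than $d$. The matrix
$$P(s)=\chi(s)I_n+\big[\beta^TL_{ij}\nu(s)\big]_{i,j}$$
is nonsingular, and it is symmetric because $L_{ij}=L_{ji}$. From $(sI-\tilde L)(I\otimes\nu)=(I\otimes b)P$ we get
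$$(sI-\tilde L)^{-1}(I\otimes b)=(I\otimes\nu)P^{-1}.\tag{2}$$
Let $\delta$ be the least common denominator of $P^{-1}e_1$. By (2), a polynomial $f$ satisfies $f(\tilde L)(e_1\otimes b)=0$ exactly when $\delta$ divides $f$. Hence $r_c(b)=\deg\delta$.

Now consider the map $w\mapsto w^T(sI-\tilde L)^{-1}(I\otimes b)$, with values taken modulo polynomial rows. It turns $\tilde L^T$ into multiplication by $s$. It is injective, because $(\tilde L,I\otimes b)$ arises from a controllable pair by state feedback. By (2), it sends $e_1\otimes c$ to $(c^T\nu)\,e_1^TP^{-1}$.

By symmetry, $e_1^TP^{-1}$ also has least common denominator $\delta$. Thus $\langle\tilde L^T\mid e_1\otimes C\rangle$ is isomorphic to the ideal of $\mathbb R[s]/(\delta)$ generated by the entries of $C^T\nu$. One of these entries is a nonzero polynomial of degree less than $d$. Therefore
$$r_c(b)-(d-1)\le r_o\le r_c(b).$$
Finally, $r_c(b)\le r_c$, with equality if $\operatorname{im}C=\operatorname{im}H$. ∎

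## 5. Construction of Networks

In this section, undirected networks are built whose controllability is bounded below by that of one cascade, and whose observability is bounded below by that of the opposite cascade. For symmetric $W$, write $A_W=A-HW$.

### 5.1. Generic weights

**Lemma 2.** *Let $f(\lambda,v)$ be a nonzero polynomial that is homogeneous in $v$, and let $z\in\mathbb R^d$ be nonzero. For generic $W$:*

*(a) $f$ vanishes at no left eigenpair of $A_W$. In particular, $(A_W,z)$ is controllable, and the spectrum of $A_W$ avoids any prescribed finite set.*

*(b) $(z^T,A_W)$ is observable.*

*(c) $A_W$ has simple eigenvalues.*

**Proof.** (a) A left eigenpair satisfies
$$WH^Tv=(A^T-\lambda I)v,\tag{3}$$
and $H^Tv\ne0$ by the PBH test for $(A,H)$. By (F1), condition (3) has codimension $d$. The zero set of $f$ in $\mathbb C\times\mathbb P^{d-1}$ has dimension less than $d$, so (F2) applies.

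(b) A right eigenpair satisfies $HWw=(A-\lambda I)w$. This condition has codimension $h$, and it requires that $w$ lie in
$$V_\lambda=\{w:(A-\lambda I)w\in\operatorname{im}H\}.$$
Controllability of $(A,H)$ gives $\dim V_\lambda=h$ for every $\lambda$. It also gives $z^T(sI-A)^{-1}H\not\equiv0$, so $z$ annihilates $V_\lambda$ for only finitely many $\lambda$. The pairs $(\lambda,[w])$ with $w\in V_\lambda$ and $z^Tw=0$ therefore form a set of dimension less than $h$. Apply (F2).

(c) Take $z$ with $Hz\ne0$. By (a) and (b), the system $(A_W,Hz,z^T)$ is minimal for some $W$. The characteristic polynomial of $A_{W+\theta zz^T}$ is then $\chi_0+\theta\chi_1$, with $\chi_0$ and $\chi_1$ coprime. It has simple roots for all but finitely many $\theta$. Hence the discriminant is a nonzero polynomial in $W$. ∎

### 5.2. Layered networks

Put $N=n-1$. Let $U$ be the $n\times N$ matrix whose $k$th column is
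$$\frac{(0,\dots,0,\,n-k,\,-1,\dots,-1)^T}{\sqrt{(n-k)(n-k+1)}},$$
with $n-k$ in position $k$. Its columns form an orthonormal basis of $\mathbf 1^\perp$, and $U^Te_1=\sqrt{N/n}\,e_1$.

The Laplacian of a network with positive semidefinite weights has the form $L=(U\otimes I)\Lambda(U\otimes I)^T$. Up to nonzero scalar gains, system (1) is then the parallel connection of $(A,C,C^T)$ and the *reduced system*
$$\dot x=Fx+(e_1\otimes C)u,\qquad y=C^Tx_1,\qquad F=I_N\otimes A-(I_N\otimes H)\Lambda.\tag{4}$$
From now on, $x_1,\dots,x_N$ denote the blocks of the reduced state. The dimensions $\hat r_c,\hat r_o$ of (4) satisfy
$$\hat r_c\le r_c\le\hat r_c+d,\qquad \hat r_o\le r_o\le\hat r_o+d.\tag{5}$$
Both upper bounds are equalities if $C$ is invertible and $A,F$ have no common eigenvalue.

**Definition 2.** A *layered design* is a family
$$\Lambda_\varepsilon=\operatorname{diag}(W_k+\varepsilon^2Z_k)+\varepsilon[Y_{kl}]$$
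with symmetric $d\times d$ blocks, together with integer levels $\ell(k)$, such that:

- $0\prec W_1\preceq\dots\preceq W_N$ and $\ell(1)=0$;
- $Y_{kl}=Y_{lk}$, and $Y_{kl}=0$ unless $|\ell(k)-\ell(l)|=1$.

Write $A_k=A_{W_k}$ and $R_k=(sI-A_k)^{-1}$. The *forward cascade* $F^{\to}$ has diagonal blocks $A_k$, blocks $-HY_{kl}$ in the positions $(k,l)$ with $\ell(k)=\ell(l)+1$, and zeros elsewhere. The *backward cascade* $F^{\leftarrow}$ is defined in the same way with $\ell(k)=\ell(l)-1$. Both carry the input and the output of (4).

Unless stated otherwise, $Z_k=0$ and $\ell(k)=k-1$.

**Lemma 3.** *For small $\varepsilon>0$, a layered design defines a complete graph with positive definite weights. On this network, $r_c$ is at least the controllable dimension of $F^\to$, and $r_o$ is at least the observable dimension of $F^\leftarrow$. Both bounds improve by $d$ if $C$ is invertible and no $A_k$ shares an eigenvalue with $A$.*

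**Proof.** The matrix $L=(U\otimes I)\Lambda_\varepsilon(U\otimes I)^T$ has symmetric blocks $L_{ij}=L_{ji}$ and zero block row sums. At $\varepsilon=0$ and for $i<j$,
$$-L_{ij}=\frac{W_i}{n}+\sum_{k<i}\frac{W_i-W_k}{(n-k)(n-k+1)}\succ0 .$$
This is a block version of the construction of Soules [13]. Positivity persists for small $\varepsilon$.

Let $S=\operatorname{diag}(\varepsilon^{\ell(k)}I_d)$, which fixes $e_1\otimes C$. As $\varepsilon\to0$, we have $S^{-1}FS\to F^\to$ and $SFS^{-1}\to F^\leftarrow$. The rank of a Kalman matrix is lower semicontinuous, and the eigenvalues of $F$ tend to those of the $A_k$. The claims follow from (5) and its equality case. ∎

**Lemma 4.** *Let a layered design be given on the indices $1,\dots,m$, with $m$ at the highest level, and let $Hz\ne0$. Append a tail with*
$$Y_{k,k+1}=zz^T,\qquad \ell(k+1)=\ell(k)+1\qquad(m\le k<N),$$
*choosing each $W_{k+1}\succ W_k$ generically in turn. Then no new $A_k$ shares an eigenvalue with $A$, and the following hold.*

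*(a) If the forward transfer function from $u$ to $z^Tx_m$ is nonzero, each new index adds $d$ to the controllable dimension of $F^\to$.*

*(b) If the backward transfer function to $y$, from a signal entering $x_m$ through $Hz$, is nonzero, each new index adds $d$ to the observable dimension of $F^\leftarrow$.*

**Proof.** By Lemma 2, the new system $(A_{m+1},Hz,z^T)$ is minimal. Its spectrum avoids the eigenvalues of $A,A_1,\dots,A_m$ and the zeros of the given transfer function. Hence Lemma 1 applies. The transfer function for the next step is the old one multiplied by $-z^TR_{m+1}Hz\not\equiv0$, so the argument can be repeated. ∎

### 5.3. A block that transmits in one direction

The next lemma is the place where the two classes of Definition 1 appear as the only exceptions.

**Lemma 5.** *Suppose that $h\ge2$ and $(A,H)$ is not self-dual. For generic $W$, the left eigenvectors $\xi_1,\dots,\xi_d$ of $A_W$ satisfy $\xi_i^TH\xi_j\ne0$ for all $i\ne j$. If $H$ is not skew-symmetric, this also holds for $i=j$.*

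**Proof.** The last assertion is Lemma 2(a) with $f=v^THv$.

Let $(\lambda,v)$ and $(\mu,\xi)$ be left eigenpairs with $\lambda\ne\mu$. Suppose first that $H^Tv$ and $H^T\xi$ are dependent, and scale them to be equal. Then $v-\xi\in\ker H^T$, and (3) gives
$$(A^T-\lambda I)(v-\xi)=(\lambda-\mu)\xi .$$
Thus $\xi$ lies in the cone $\bigcup_\lambda(A^T-\lambda I)\ker H^T$, whose dimension is at most $d-h+1<d$. Lemma 2(a) excludes this for generic $W$.

We may therefore assume that $H^Tv$ and $H^T\xi$ are independent. The two equations (3) then have codimension $2d-1$, and symmetry of $W$ requires
$$\xi^TH(A^T-\lambda I)v=v^TH(A^T-\mu I)\xi .$$
If $f_1=v^TH\xi$ vanishes, this requirement becomes
$$f_2=v^T(AH^T-HA^T-\lambda H^T)\xi=0 .$$

The polynomial $f_1$ is irreducible because $h\ge2$. If it divided $f_2$, the quotient would depend only on $\lambda$. Then $H^T=\pm H$, and $AH^T-HA^T$ would be a multiple of $H$. For $H^T=H$, this multiple is both symmetric and skew-symmetric, so the pair is reciprocal. For $H^T=-H$, the pair is Hamiltonian. Both cases are excluded.

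Hence $f_1=f_2=0$ defines a subset of $(\mathbb C\times\mathbb P^{d-1})^2$ of dimension at most $2d-2$. Apply (F2). ∎

**Lemma 6.** *Under the hypotheses of Lemma 5, there are $W\succ0$, a real $A_W^T$-invariant subspace $\Xi$, and real vectors $p\in\Xi$ and $q$ such that:*

*(a) $Hp\ne0$, $\;0\ne Hq\in\Xi^\perp$, and $A_W$ shares no eigenvalue with $A$;*

*(b) $(q^T,A_W)$ is observable;*

*(c) $(A_W,Hp)$ is controllable if $H$ is invertible.*

*Here $\dim\Xi=2$ if $H$ is invertible and skew-symmetric, and $\dim\Xi=1$ otherwise.*

**Proof.** Suppose first that $H$ is singular or is not skew-symmetric. We claim that $A_W$ has a real eigenvalue for all $W$ in some nonempty open set of positive definite matrices. This is clear for odd $d$. For even $d$, there are real $\mu$ and $z$ with
$$\gamma=z^T\operatorname{adj}(\mu I-A)Hz<0 .$$
Indeed, if $z^THz\ne0$ for some $z$, then $\gamma$ has odd degree in $\mu$. If $H$ is singular, take $0\ne\zeta\in\ker H$. Controllability gives $\mu,z_0$ with $\zeta^T\operatorname{adj}(\mu I-A)Hz_0\ne0$. For $z=z_0+t\zeta$, the quantity $\gamma$ is then a nonconstant affine function of $t$.

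For $W=\theta zz^T$ with $\theta$ large,
$$\det(\mu I-A_W)=\det(\mu I-A)+\theta\gamma<0 .$$
This inequality persists for nearby $W\succ0$ and forces a real eigenvalue, which proves the claim.

Choose a generic $W$ in this open set, with $\xi_1$ real, and put $p=\xi_1$ and $\Xi=\mathbb R\xi_1$. Lemma 5 gives $Hp\ne0$ and (c).

If instead $H$ is invertible and skew-symmetric, then $d\ge4$ by Remark 1. Take a generic $W\succ0$ and a real $A_W^T$-invariant plane $\Xi$, with complexification spanned by $\xi_1,\xi_2$. By Lemma 5, no $\xi_j$ annihilates $H\Xi$. A generic $p\in\Xi$ therefore satisfies (c), and in particular $Hp\neq 0$.

In both cases, take a generic $q\in(H^T\Xi)^\perp$. Then $Hq\ne0$ because $\dim\Xi<h$. If (b) failed, some right eigenvector of $A_W$ would equal $H^T\xi$, with $\xi$ in the complexification of $\Xi$. Then $\xi^TH\xi_j$ would be nonzero for only one $j$.

However, Lemma 5 supplies two such indices. If $\xi$ is a multiple of one eigenvector, this follows from $d\ge2$, or from $d\ge3$ when $H$ is skew-symmetric. Otherwise $H$ is skew-symmetric, $\xi$ involves both $\xi_1$ and $\xi_2$, and $j=1,2$ are such indices. ∎

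**Remark 2.** For this block, $p^T(sI-A_W)^{-1}Hq\equiv0$, whereas $q^T(sI-A_W)^{-1}Hp\not\equiv0$. It plays the role of an isolator in circuit theory.

## 6. Separation of Controllability and Observability

**Theorem 3.** *Suppose that $(A,H)$ is not self-dual, or that $\operatorname{im}HC\ne\operatorname{im}C$. Let $n\ge5$.*

*(a) If $\operatorname{rank}[H\ \ C]\ge2$, there is a network on $n$ nodes with positive definite weights such that*
$$r_o\le3d,\qquad r_c\ge(n-4)d .$$

*(b) If $h\ge2$, there is a network on $n$ nodes with positive definite weights such that*
$$r_c\le3d,\qquad r_o\ge(n-4)d .$$

*If $C$ is invertible, the larger dimension can be taken to be $nd$ in both statements.*

The proof is divided into three cases. For pairs that are not self-dual, Section 6.1 proves (b) and the part of (a) with $H$ invertible, and Section 6.2 proves the rest of (a). Section 6.3 treats self-dual pairs, for which the hypothesis rules out an invertible $C$.

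In all cases, $W_1$ is generic. By Lemma 2, $(A_1,C)$ is then controllable, $(C^T,A_1)$ is observable, and $A_1$ shares no eigenvalue with $A$.

### 6.1. The case of a pair that is not self-dual, with $h\ge2$

Take $W,\Xi,p,q$ from Lemma 6 and set $W_2=W$. Choose a generic $W_1$ with $0\prec W_1\prec W_2$, so that $A_1$ and $A_2$ have disjoint spectra.

For (a), let $H$ be invertible. Put $Y_{12}=pp^T$ and append a tail with $z=q$. Since $p\in\Xi$ and $q^TH^T\Xi=0$, the subspace
$$(e_1\otimes\mathbb R^d)\oplus(e_2\otimes\Xi)$$
is $F^T$-invariant for every $\varepsilon$. By (5),
$$r_o\le2d+\dim\Xi\le3d.\tag{6}$$
The forward transfer function to $q^Tx_2$ is $(q^TR_2Hp)(p^TR_1C)\not\equiv0$. Lemmas 3 and 4 give $r_c\ge(n-2)d$.

If $C$ is invertible, then $p^TR_1C$ has no zero outside the spectrum of $A_1$. By Lemma 1, the first two blocks of $F^\to$ form a controllable system. Lemmas 3 and 4 then give $r_c=nd$.

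For (b), put $Y_{12}=qq^T$ and append a tail with $z=p$. Now
$$(e_1\otimes\mathbb R^d)\oplus(e_2\otimes\Xi^\perp)$$
is $F$-invariant, so $r_c<3d$. The backward transfer function is $-(C^TR_1Hq)(q^TR_2Hp)\not\equiv0$, so $r_o\ge(n-2)d$. If $C$ is invertible, then $C^TR_1Hq$ has no zero outside the spectrum of $A_1$. The transposed form of Lemma 1, with Lemmas 3 and 4, gives $r_o=nd$. ∎

### 6.2. The case of singular $H$

Here two parallel branches are arranged to cancel in one direction only.

Take a generic $W\succ0$, put $R=(sI-A_W)^{-1}$, and fix $0\ne\zeta\in\ker H$. Since $(A_W,H)$ is controllable, there is a real $s_0$ outside the spectrum of $A_W$ with $\zeta^TR(s_0)H\ne0$. Choose a generic $p$, and put
$$q=p+\zeta,\qquad b=Hp=Hq .$$
The following properties then hold:

- $(A_W,b,p^T)$ is minimal, by Lemma 2(c) and the PBH test;
- $p,q$ are independent, and $\zeta^TR(s_0)b\ne0$;
- the rows $p^TR(s_0)[H\ \ C]$ and $\zeta^TR(s_0)[H\ \ C]$ are independent, since $\operatorname{rank}[H\ \ C]\ge2$.

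Give the indices $1,2,3,4$ the levels $0,1,1,2$. Set $W_2=W_3=W_4=W$, take a generic $W_1$ with $0\prec W_1\prec W$, and put
$$Y_{12}=pp^T,\qquad Y_{13}=Y_{24}=qq^T,\qquad Y_{34}=-pp^T .$$
Append a tail with $z=p$.

*Upper bound on $r_o$.* Block 1 receives only the signal $\eta=p^Tx_2+q^Tx_3$. Consider the subsystem of (4) on the indices $2,\dots,N$, with $x_1$ set to zero and with output $\eta$.

For $k=2,3,4$, its equations have the form $\dot x_k=A_Wx_k+bu_k$ with $u_k$ scalar. Put $\chi=\det(sI-A_W)$, $\nu=\operatorname{adj}(sI-A_W)b$ and $\partial=d/dt$. The controllable canonical form gives scalar functions $\phi_k$ with $x_k=\nu(\partial)\phi_k$ and $u_k=\chi(\partial)\phi_k$. Hence
$$\chi(\partial)\phi_2=-\varepsilon\,q^T\nu(\partial)\phi_4,\qquad \chi(\partial)\phi_3=\varepsilon\,p^T\nu(\partial)\phi_4 .$$
Scalar operators with constant coefficients commute, so $\chi(\partial)\eta=0$.

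The unobservable subspace $\mathcal N$ of the subsystem therefore has codimension at most $d$. The subspace $\{0\}\oplus\mathcal N$ is $F$-invariant and produces zero output. Thus $\hat r_o\le2d$ and $r_o\le3d$.

*Lower bound on $r_c$.* The forward transfer function to $p^Tx_4$ is $(p^TRb)\,\omega^TR_1C$, where
$$\omega=(q^TRb)p-(p^TRb)q=(\zeta^TRb)p-(p^TRb)\zeta .$$
Evaluate at $s_0$. The choice of $p$ gives $\omega^TR[H\ \ C]\ne0$.

Regard $\omega^TR_1C$ as a rational function of $W_1$. At $W_1=W$, its value is $\omega^TRC$, and its derivative in a symmetric direction $E$ is $-\omega^TRHERC$. If the value is zero, then $\omega^TRH\ne0$, and some derivative is nonzero by (F1). Hence the function is nonzero for generic $W_1$. Lemmas 3 and 4 give
$$r_c\ge d+(N-4)d=(n-4)d .$$

Finally, let $C$ be invertible. Suppose that the first four blocks of $F^\to$ have a left eigenvector $(0,v_2,v_3,v_4)$ with eigenvalue $\lambda$. The first block column gives $v_2^Tb=v_3^Tb=0$. The fourth and third give
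$$v_4^T(A_W-\lambda I)=0,\qquad v_3^T(A_W-\lambda I)+(v_4^Tb)p^T=0 .$$
If $v_4\ne0$, then $v_4^Tb\ne0$ and $p$ annihilates a right eigenvector of $A_W$, contrary to minimality. Thus $v_4=0$. Controllability of $(A_W,b)$ now forces $v_2=v_3=0$, a contradiction. These four blocks are therefore controllable, and Lemmas 3 and 4 give $r_c=nd$. ∎

### 6.3. The case of a self-dual pair

Now $H^T=\pm H$ is invertible, $\operatorname{im}HC\ne\operatorname{im}C$ and $d\ge2$. We show that, whenever $\operatorname{im}C'\not\subseteq\operatorname{im}HD$, there is a network with positive definite weights such that
$$r_o(D)\le2d,\qquad r_c(C')\ge(n-3)d.\tag{7}$$
The choice $C'=D=C$ gives (a). By Theorem 1, the choice $C'=HC$, $D=H^{-1}C$ gives (b). Relations (5) and Lemmas 3 and 4 will be used with input matrix $C'$ and output $D^Tx_1$. Their proofs treat the input and the output separately, so this is allowed.

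Choose $v$ with $D^THv=0$ and $v^TC'\ne0$, and put $q=Hv$. For generic $W_1\succ0$, the vector
$$p=H^{-1}A_1q=H^{-1}Aq-W_1q$$
is independent of $v$ and satisfies $p^Tq\ne0$. Hence some $\mu\ne0$ satisfies $p^TH(A_1^Tp-\mu v)>0$. By (F1), there is $W_2\succ W_1$ with
$$(W_2-W_1)H^Tp=A_1^Tp-\mu v,$$
that is, $p^TA_2=\mu v^T$.

Put $T=qp^T$ and $Y=Y_{12}=pp^T-\mu vv^T$. Then $A_1T-TA_2=HY$. By (F1), choose a symmetric $Z_2$ with $p^THZ_2=-(p^THYq)p^T$, so that $THZ_2=-THYT$.

Since $Hp$ and $q$ are independent, there is $z$ with $z^THp=0$ and $z^Tq\ne0$. Then $THz=0$, because $H^T=\pm H$. Append a tail with this $z$.

With zero input, these identities and (4) give
$$\frac{d}{dt}(x_1-\varepsilon Tx_2)=(A_1+\varepsilon^2THY)(x_1-\varepsilon Tx_2).$$
Since $D^TT=0$, the output depends only on this autonomous variable of dimension $d$. Hence $r_o(D)\le2d$.

In the expansion at infinity of the forward transfer function to $z^Tx_2$, the coefficient of $s^{-2}$ is
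$$-z^THYC'=\mu(z^Tq)\,v^TC'\ne0 .$$
Lemmas 3 and 4 give $r_c(C')\ge(N-2)d$. This proves (7) and completes the proof of Theorem 3. ∎

### 6.4. Consequences

Let $\Gamma(n)$ be the maximum of $|r_c-r_o|$ over all networks on $n$ nodes. Theorems 1–3 give the next two corollaries directly.

**Corollary 1.** *If $(A,H)$ is self-dual and $\operatorname{im}HC=\operatorname{im}C$, then $\Gamma(n)=0$. If $\operatorname{rank}[H\ \ C]=1$, then $\Gamma(n)\le d-1$. In every other case, $\Gamma(n)\ge(n-7)d$ for all $n\ge5$.*

**Corollary 2.** *Let $C$ be invertible.*

*(a) Every controllable network is observable if and only if $(A,H)$ is self-dual.*

*(b) Every observable network is controllable if and only if $(A,H)$ is self-dual or $h=1$.*

If $H$ and $C$ are invertible and the leader has an edge of definite weight, the first two block columns of the Kalman matrices give $r_c,r_o\ge2d$. In that setting, (6) is within two of the smallest possible value. It can also be exact.

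**Corollary 3.** *Let $H=C=I$, $A\ne A^T$ and $n\ge5$. Some network with positive definite weights has $r_c=nd$ and $r_o\le2d+1$. On the same network, the agents with matrix $A^T$ have $r_c\le2d+1$. If $A$ is skew-symmetric, no controllable network on $n$ nodes with positive definite weights has $r_o<2d+1$.*

**Proof.** The first assertion follows from Section 6.1 with $\dim\Xi=1$. The second holds because transposing $A$ transposes $\tilde L$.

For the third, a controllable network is connected, so $F+F^T=-2\Lambda\prec0$. Thus $F$ and $A$ have disjoint spectra, and $r_o=\hat r_o+d$ with $\hat r_o\ge d$. If $\hat r_o=d$, then $\Lambda_{1k}=0$ for all $k\ge2$. This gives $r_c\le2d$, a contradiction. ∎

**Remark 3.** For positive definite weights, an EP with the leader as a cell bounds both $r_c$ and $r_o$ by $d$ times its number of cells [4,6]. For invertible $C$, every such partition of the networks in Theorem 3 therefore has only trivial cells. Corollary 3 limits every refinement of this method that remains independent of the dynamics. Any upper bound on $r_c$ that uses only the weighted graph and the leader, and holds for all agents with complete control input, exceeds the true value by at least $(n-2)d-1$ in some instance.

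**Remark 4.** When $H$ and $C$ are invertible, the gap requires matrix weights. If $L=L_0\otimes I_d$, induction on the powers of $L_0$ shows that both $\langle\tilde L\mid e_1\otimes C\rangle$ and $\langle\tilde L^T\mid e_1\otimes C\rangle$ equal $\langle L_0\mid e_1\rangle\otimes\mathbb R^d$, for every $A$.

## 7. Examples

**Example 1.** Consider four double integrators with
$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad B=K=C=I_2 .$$
Let $\mathcal A_{12}=\operatorname{diag}(7,4)$, $\mathcal A_{13}=\operatorname{diag}(1,4)$, $\mathcal A_{14}=4I_2$, and
$$\mathcal A_{23}=\begin{pmatrix}4&1\\1&4\end{pmatrix},\qquad \mathcal A_{24}=\begin{pmatrix}3&-2\\-2&2\end{pmatrix},\qquad \mathcal A_{34}=\begin{pmatrix}5&-2\\-2&6\end{pmatrix}.$$
All six weights are positive definite. As a basis of $\mathbf 1^\perp$, use the normalizations of $(3,-1,-1,-1)$, $(0,1,-1,0)$ and $(0,1,1,-2)$. The reduced matrix is
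$$F=-16I_6+\begin{pmatrix}0&0&\sqrt{24}&0&0&0\\1&0&0&0&0&0\\\sqrt{24}&0&0&0&0&0\\0&0&1&0&0&\sqrt{12}\\0&0&0&0&0&6\\0&0&0&\sqrt{12}&7&0\end{pmatrix}.$$
The input acts on coordinates 1 and 2, and then reaches coordinates $3,4,6,5$ in turn. The output determines only coordinates $1,2,3$. Since $F$ is nonsingular and $A$ is nilpotent, the equality case of (5) gives $r_c=8$ and $r_o=5=2d+1$.

**Example 2.** Let $d=2$ and $BK=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, with $A$ arbitrary. If $C$ is invertible, then $r_c=r_o$ on every network by Theorem 1. If $C$ has rank one, its image is not invariant under $BK$. By (7), for each $n\ge5$, either dimension can then be at most $4$ while the other is at least $2n-6$.

## 8. Conclusion

The controllable and observable dimensions of undirected matrix-weighted signed networks were compared, for one leader, controllable $(A,BK)$ and $C\ne0$. Firstly, the gap was bounded by $d-1$ for two explicit classes of agents. Secondly, it was shown to reach $(n-7)d$ for every other agent. Finally, both implications between controllability and observability were characterized under complete control input.

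One direction is not decided here. If $\operatorname{rank}BK=1$ and $\operatorname{im}BK\not\subseteq\operatorname{im}C$, then $r_c-r_o$ can be large, but it is not determined whether $r_o-r_c$ can also be large. The constructed networks are complete graphs, so the largest gap under a degree constraint is also left for future work.
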